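\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\m{\mathcal}
\def\mb{\mathbb}
\def\mr{\mathrm}
\def\ind{\mathbf{1}}
\def\ELBO{\mathrm{ELBO}}
\def\MF{\mathrm{MF}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Importance-weighted evidence bounds in singular models:\\ how many mean-field draws are needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log evidence of a singular statistical model carries the penalty $\lambda\log n-(m-1)\log\log n$, where $\lambda$ is the real log canonical threshold (RLCT) and $m$ its multiplicity. Mean-field variational inference is known to recover the first term once the model has been brought to normal form. It misses the second term, and the transformation to normal form is seldom available. In this article, we keep the mean-field family and study the importance-weighted bound based on $M$ draws, of which the usual bound is the case $M=1$. For normal forms, we show that the optimal bound is $-\lambda\log n+(m-1)\log\min\{M,\log n\}+O(1)$, uniformly in $M$. We then remove the normal form assumption. Every analytic model on a box, in its original coordinates, has a rational exponent $\delta\ge0$ such that $n^{\delta}$ draws recover the RLCT and no smaller power of $n$ does; normal forms have $\delta=0$. For $M\gg\log n$, we give necessary and sufficient conditions for the gap to the log evidence to stay bounded and to vanish, and we compute its limit away from the critical scales.
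\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ from a member $p(\cdot\mid\xi^\star)$ of a parametric family $\{p(\cdot\mid\xi):\xi\in\Omega\subset\mb R^d\}$. Write $\ell_n$ for the log-likelihood and $\varphi$ for a prior density. Bayesian model comparison rests on the evidence $\int_\Omega e^{\ell_n}\varphi$, which usually has to be approximated. In regular models the Laplace approximation produces the penalty $(d/2)\log n$. Mixtures, factor models and neural networks are instead \emph{singular}: their parameters are not identified and their Fisher information degenerates. For such models, \citet{watanabe2009} established the expansion
\begin{equation}\label{eq:wat}
\log\int_\Omega e^{\ell_n(\xi)-\ell_n(\xi^\star)}\varphi(\xi)\,d\xi=-\lambda\log n+(m-1)\log\log n+O_P(1),
\end{equation}
where $\lambda$ is the real log canonical threshold (RLCT) and $m$ its multiplicity. His proof uses resolution of singularities \citep{hironaka1964} to reach coordinates in which the Kullback--Leibler divergence is a monomial, the so-called \emph{normal form}.

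It is natural to ask how much of \eqref{eq:wat} a variational approximation retains. The main theorem of \citet[Theorem 3.1]{bpp2020} states that, for a model in normal form, the evidence lower bound (ELBO) optimized over product densities is at least $-\lambda\log n-C$. They also show that this order cannot be improved when $d=2$. \citet{wei2023} sharpen the constant, deduce a bounded gap when $m=1$, and propose learning the resolution map with a normalizing flow. \citet{plummer2025} analyze coordinate ascent for normal forms of any dimension, and again obtain the leading term. These results have two limitations. The term $(m-1)\log\log n$ is not recovered, and the factorization is imposed in resolved coordinates, which are known for few models.

In this article, we address both limitations without enlarging the variational family. We use the importance-weighted bound of \citet{burda2016}, which averages $M$ importance weights inside the logarithm and equals the ELBO when $M=1$. For a fixed target and proposal, its gap is of order $1/M$ under moment conditions \citep{domke2018}, while it can deteriorate badly in high dimension \citep{daudel2023}. \citet{chatterjee2018} showed that the sample size needed in importance sampling is governed by the law of the log weight under the target, and we borrow their truncation argument. Our task is to find that law for a singular posterior and the \emph{best} product proposal, and to control the lower tail of the estimator, on which an expected logarithm depends.

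In \S\,\ref{sec:normal}, we show that for a normal form the optimal bound is
\[
-\lambda\log n+(m-1)\log\min\{M,\log n\}+O(1),
\]
uniformly in $M$. The lower bound at $M=1$ is the theorem of \citet{bpp2020}. About $\log n$ draws therefore recover all of \eqref{eq:wat}, whatever the multiplicity.

In \S\,\ref{sec:general}, we treat arbitrary analytic models in their original coordinates. Theorem \ref{thm:rlct} identifies a rational number $\delta\ge 0$ such that the bound $-\lambda\log n-C$ holds with $n^\delta$ draws, whereas any smaller power of $n$ gives the wrong coefficient of $\log n$. The earlier theorem is the special case of normal forms, for which $\delta=0$. Theorem \ref{thm:limit} describes the gap to the log evidence up to $o(1)$ when $M\gg\log n$. The gap may close at a polylogarithmic number of draws, or at a polynomial one, or gradually over a range of powers of $n$. As far as we know, the number of draws required in singular models has not been determined before.

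\section{Importance-weighted mean-field bounds for normal form}\label{sec:normal}

We first fix notation. Let $K_n(\xi)=n^{-1}\{\ell_n(\xi^\star)-\ell_n(\xi)\}$, and let $K(\xi)$ be its expectation, the Kullback--Leibler divergence. Throughout, $\Omega=[0,1]^d$ and $\varphi(\xi)=b(\xi)\xi^{\mr h}$, where $\mr h$ is a multi-index and $b$ is continuous and positive on $\Omega$. The normalized evidence and its deterministic version are
\[
\m Z(n)=\int_\Omega e^{-nK_n}\varphi,\qquad \m Z_K(n)=\int_\Omega e^{-nK}\varphi .
\]
To handle both at once, fix $B\ge1$ and call a measurable function $f=f_n$ \emph{admissible} if
\begin{equation}\label{eq:adm}
B^{-1}e^{-BnK}\varphi\le f\le B\,e^{-nK/B}\varphi\quad\text{on }\Omega .
\end{equation}
We verify this for $e^{-nK_n}\varphi$ in \S\,\ref{ssec:stoch}. We write $L=\log n$ and allow $n$ to be any sufficiently large real number. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $K$, $\varphi$, $B$ and fixed auxiliary choices. They never depend on $n$, $M$, $f$ or the proposal.

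\medskip
\noindent{\bf The importance-weighted bound.} Let $\m F_\MF$ be the family of product densities $\rho=\rho_1\otimes\cdots\otimes\rho_d$ on $\Omega$. For independent draws $\xi^{(1)},\ldots,\xi^{(M)}$ from $\rho$, put
\[
\widehat{\m Z}=\frac1M\sum_{t=1}^M\frac{f(\xi^{(t)})}{\rho(\xi^{(t)})},\qquad
\ELBO_M(f)=\sup_{\rho\in\m F_\MF}E\log\widehat{\m Z},\qquad
\Delta_M(f)=\log\int_\Omega f-\ELBO_M(f).
\]
Then $\ELBO_1(e^{-nK}\varphi)$ is the mean-field ELBO studied by \citet{bpp2020}. The gap $\Delta_M(f)$ is nonnegative and nonincreasing in $M$ \citep[Theorem 1]{burda2016}. Clearly $\ELBO_M(f)$ is nondecreasing in $f$, and it is unaffected by changing variables one coordinate at a time. For $0\le\epsilon<1$, Jensen's inequality and the subadditivity of $x\mapsto x^{1-\epsilon}$ give
\begin{equation}\label{eq:frac}
E\log\widehat{\m Z}\le\frac1{1-\epsilon}\log\Big(M^{\epsilon}\int f^{1-\epsilon}\rho^{\epsilon}\Big).
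\end{equation}
The integral here is the one in the R\'enyi bound of \citet{li2016}.

\begin{thm}\label{thm:normal}
Let $K(\xi)=\xi^{2\mr k}$. Here the exponents may be real, with $h_j>-1$, $k_j\ge0$ and $\mr k\neq0$. Let $\lambda=\min_j(h_j+1)/(2k_j)$, and let $m$ be the number of indices attaining the minimum. For all large $n$, all $M\ge1$ and all admissible $f$,
\[
\big|\ELBO_M(f)+\lambda\log n-(m-1)\log\min\{M,\log n\}\big|\le C .
\]
\end{thm}

For example, the network $y=\xi_1\tanh(\xi_2x)+\text{noise}$ with zero truth and uniform prior, the running example of \citet{bpp2020}, has $K\asymp\xi_1^2\xi_2^2$. By \eqref{eq:adm}, the theorem applies with no reparameterization and gives $-\frac12\log n+\log\min\{M,\log n\}+O(1)$.

\begin{proof}
By monotonicity in $f$, applied with $Bn$ and $n/B$ in place of $n$, it is enough to treat $f=e^{-nK}\xi^{\mr h}$. Order the coordinates so that the first $m$ attain $\lambda$. As in \citet{bpp2020}, we pass to logarithmic coordinates: $y_j=-2k_j\log\xi_j$ if $k_j>0$, and $y_j=-\log\xi_j$ otherwise. Put $T=\sum_{j\le m}y_j-L$ and $T'=\sum_{j:k_j>0}y_j-L$. Up to a constant factor, the integrand becomes
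\begin{equation}\label{eq:fy}
f(y)=n^{-\lambda}\exp\Big(-\lambda T'-e^{-T'}-\sum_{j>m}\eta_jy_j\Big),\qquad y\in(0,\infty)^d,
\end{equation}
with all $\eta_j>0$.

\medskip
\noindent{\bf Upper bound.} We have $\exp(-\lambda T'-e^{-T'})\le Ce^{-\lambda|T'|}$ and $|T'|\ge|T|-\sum_{j>m}y_j$. If $\eta$ is the smallest of $\lambda$ and the $\eta_j/2$, it follows that
\begin{equation}\label{eq:env}
f(y)\le Cn^{-\lambda}e^{-\eta|T|}\prod_{j>m}e^{-\eta y_j}.
\end{equation}
Integration gives $\int f\le Cn^{-\lambda}\int_{-L}^\infty(L+T)^{m-1}e^{-\eta|T|}dT\le Cn^{-\lambda}L^{m-1}$, which settles the case $M\ge L$.

Now let $\rho$ be any product density. H\"older's inequality gives $\int e^{-\eta y_j/m}\rho_j^{1-1/m}\le\eta^{-1/m}$ for $j>m$. Over the first $m$ coordinates, as in the proof of Young's convolution inequality, it gives
\[
\int e^{-\eta|T|/m}\prod_{j\le m}\rho_j^{1-1/m}\le\prod_{i\le m}\Big(\int e^{-\eta|T|/m}\prod_{j\le m,\,j\ne i}\rho_j\Big)^{1/m}\le\frac{2m}{\eta},
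\]
where we integrate over $y_i$ first in the $i$th factor. Hence $\int f^{1/m}\rho^{1-1/m}\le Cn^{-\lambda/m}$. Taking $\epsilon=1-1/m$ in \eqref{eq:frac} yields $\ELBO_M(f)\le-\lambda L+(m-1)\log M+C$.

\medskip
\noindent{\bf Lower bound.} By monotonicity in $M$, we may assume $M\le L$. Let $y_j$ be uniform on the interval of length $M/m$ centered at $L/m$ for $j\le m$, and uniform on $[0,1]$ for $j>m$. By \eqref{eq:fy}, every draw satisfies
\[
\log(f/\rho)\ge-\lambda L+m\log M-Ce^{|T|}.
\]
The density of $T$ is symmetric and unimodal on $[-M/2,M/2]$, so $P(|T|\le x)\ge\min\{2x/M,1\}$. The smallest value $T_{\min}$ of $|T|$ among the $M$ draws thus obeys $P(T_{\min}>x)\le e^{-2x}$, and $Ee^{T_{\min}}\le2$. Keeping only the corresponding term of $\widehat{\m Z}$, we obtain $E\log\widehat{\m Z}\ge-\lambda L+(m-1)\log M-2C$.
\end{proof}

The proof includes the classical estimate
\begin{equation}\label{eq:Z}
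\m Z_K(n)\asymp n^{-\lambda}L^{m-1}
\end{equation}
for normal forms, with the real exponents that we need below.

\section{Importance-weighted mean-field bounds in the original coordinates}\label{sec:general}

From now on, $\mr h\in\mb N^d$ and $K$ is any function that is real analytic on a connected neighborhood of $\Omega$, nonnegative on $\Omega$, not identically zero, and zero at some $\xi^\star\in\Omega$. The family $\m F_\MF$ still consists of products in the given coordinates $\xi$. Let $\gamma_n=e^{-nK}\varphi/\m Z_K(n)$, with marginal densities $\gamma_{n,j}$. We use resolution of singularities in the following form \citep{hironaka1964,bierstone1997}; see also \citet[Chapter 2]{watanabe2009}. A \emph{unit} is a nowhere vanishing analytic function.

\begin{thm}[Hironaka's theorem]\label{thm:hir}
Let $F_1,\ldots,F_N$ be nonzero analytic functions on a connected neighborhood of $\Omega$. There is a proper analytic map $g$ from a $d$-dimensional analytic manifold onto a neighborhood of $\Omega$ with the following properties. It is an isomorphism over $\{F_1\cdots F_N\ne0\}$. Every point of the manifold is the origin of local coordinates $u$ in which $\det g'$ and each $F_i\circ g$ is a monomial times a unit.
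\end{thm}

\noindent{\bf Charts.} We always include $K$ and all $\xi_j$, $1-\xi_j$ among the $F_i$. Cover $g^{-1}(\Omega)$ by finitely many coordinate cubes $(-1,1)^d$, scaled so that the conclusion holds near their closures. Each open orthant of a cube is mapped injectively, either into $\Omega$ or into its complement. We call the orthants of the first kind \emph{charts}, index them by $\sigma$, and identify each with $(0,1)^d$. The partition of unity obtained by normalizing the functions $\prod_i(1-u_i^2)$ gives, for $F\ge0$,
\begin{equation}\label{eq:charts}
\int_\Omega F\varphi=\sum_\sigma\int_{(0,1)^d}F(g(u))\,b_\sigma(u)\,u^{\mr s}\,du,\qquad K(g(u))=u^{\mr r}U_\sigma(u).
\end{equation}
Here $\mr r,\mr s\in\mb N^d$ depend on $\sigma$, $U_\sigma$ is a positive unit, and $b_\sigma$ is bounded, continuous and positive on $[0,1)^d$. The RLCT $\lambda$ is the least value of $(s_i+1)/r_i$ over all charts and indices, and indices attaining it are called \emph{critical}. The multiplicity $m$ is the largest number of critical indices in one chart, and charts with $m$ of them are called \emph{essential}. Summing over charts shows that \eqref{eq:Z} still holds. In particular $\m Z_K(Cn)\asymp\m Z_K(n)$, and $\int f\asymp\m Z_K(n)$ for admissible $f$.

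The link between charts and product densities is that a posterior marginal can concentrate only at finitely many points. This lemma and the later ones are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:marg}
There are nonempty finite sets $S_j\subset[0,1]$ such that $\gamma_{n,j}(x)\le C/\mr{dist}(x,S_j)$ for almost every $x$, all $j$ and all large $n$.
\end{lemma}

Enlarge $S_j$ to contain $0$, $1$ and $\xi_j^\star$, and put
\[
D_j=\mr{dist}(\xi_j,S_j),\qquad Q=\xi^{\mr h}\prod_{j=1}^dD_j .
\]
Fix charts for which the $F_i$ include all $\xi_j-c$ with $c\in S_j$. In each chart, $D_j\asymp u^{\mr a_j}$ and $Q\asymp u^{\mr q}$ for multi-indices $\mr a_j\le\mr q$. If $\mr a_j\ne0$, then $\xi_j-c_j$ is $u^{\mr a_j}$ times a unit, where $c_j\in S_j$ is the $j$th coordinate of $g(0)$.

\medskip
\noindent{\bf Cells.} A \emph{cell} is a chart together with a nonempty set $I$ of its critical indices. Following the Gamma--Dirichlet decomposition of \citet[\S\,2.2]{bpp2020}, we use on it the coordinates $(w,T,v)$ defined by
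\[
u_i^{r_i}=e^{-(L+T)w_i}\quad(i\in I),\qquad v=(u_i)_{i\notin I}.
\]
Here $T>-L$, and $w$ lies in the open simplex $\{w_i>0,\ \sum_{i\in I}w_i=1\}$. The measure $dw$ is the uniform probability measure on this simplex, a point mass if $|I|=1$. Define the affine functions
\[
l_j(w)=\sum_{i\in I}\frac{a_{ji}w_i}{r_i},\qquad \beta(w)=\lambda-\sum_{i\in I}\frac{q_iw_i}{r_i}.
\]
Uniformly for $|T|\le L/2$ and for $w,v$ in compact subsets of their open domains,
\begin{equation}\label{eq:cell}
\begin{gathered}
nK\asymp e^{-T},\qquad D_j\asymp e^{-(L+T)l_j(w)},\qquad Q\asymp e^{-(L+T)(\lambda-\beta(w))},\\
\varphi\,d\xi\asymp L^{|I|-1}e^{-\lambda(L+T)}\,dw\,dT\,dv .
\end{gathered}
\end{equation}
We say that coordinate $j$ \emph{slides} if $l_j$ is not constant. Let $\nu$ be the number of sliding coordinates, and put $\kappa=\nu-|I|+1$.

The next lemma shows that when $\beta$ vanishes, the set $\{K\le C/n\}$ contains large axis-parallel boxes. With $J=\{j:l_j\not\equiv0\}$, let
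\[
\m B_n(w,R)=\{\xi\in\Omega:|\xi_j-c_j|\le Rn^{-l_j(w)}\text{ for all }j\in J\}.
\]

\begin{lemma}\label{lem:box}
In every cell, $\beta\ge0$. Suppose $\beta\equiv0$, fix a sufficiently large $R$, and let $w$ range over a compact subset of the open simplex. Then $\m B_n(w,R)$ has prior mass at least $cn^{-\lambda}$, and $K\le C/n$ on it.
\end{lemma}

\noindent{\bf A product proposal.} Enumerate the nonnegative rationals as $\theta_1,\theta_2,\ldots$, let $\Lambda=d+|\mr h|+2$, and define $\rho^\circ\in\m F_\MF$ by
\begin{equation}\label{eq:prop}
\rho^\circ(\xi)\propto\prod_{j=1}^d\frac{\psi(-\log D_j)}{D_j},\qquad
\psi(y)=\ind(y\le\Lambda L)\Big\{\frac1L+\sum_{i\ge1}\frac{2^{-i}}{1+(y-\theta_iL)^2}\Big\}.
\end{equation}
This density depends on $K$ only through the finite sets $S_j$. The substitution $y=-\log D_j$ shows that its normalizing constant is $\asymp1$.

Since $K\le C/n$ on a cube of side $1/n$ at $\xi^\star$, we have $\lambda\le d+|\mr h|$. Hence $l_j\le\lambda-\beta\le\Lambda-2$. Use the term $1/L$ of $\psi$ for each sliding coordinate, and the term with $\theta_i=l_j$ for each other coordinate. In the range of \eqref{eq:cell}, with $T$ bounded above, this gives
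\begin{equation}\label{eq:proplow}
\rho^\circ\prod_jD_j\ge cL^{-\nu}(1+T^2)^{-d}.
\end{equation}
An unlucky sample can make $\log\widehat{\m Z}$ as small as $-Cn$, so convergence in probability does not suffice for our purposes. The following lemma controls the lower tail. Write $\log^-x=\max\{-\log x,0\}$.

\begin{lemma}\label{lem:tail}
Fix a cell and $R,p>0$. Suppose that, along a sequence of $n$, $M/L\to\infty$ and $\{w:n^{\beta(w)}L^\kappa\le RM\}$ has measure at least $p$. Then, with proposal $\rho^\circ$ and uniformly over admissible $f$,
\[
E\big\{\log^-\big(n^{\lambda}L^{1-|I|}\widehat{\m Z}\big)\big\}^2=O(1).
\]
\end{lemma}

\subsection{Recovering the RLCT}

Define
\[
\delta=\lambda-\max\{q_i/r_i:\ i\text{ is a critical index of some chart}\}.
\]
This is the least value of $\beta$ over cells with $|I|=1$, so it is a rational number in $[0,\lambda]$.

\begin{thm}\label{thm:rlct}
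For all large $n$ and all admissible $f$, the following hold.
\begin{enumerate}
\item[(i)] If $M\ge n^\delta$, then $\ELBO_M(f)\ge-\lambda\log n-C$.
\item[(ii)] For every $M\ge1$, with $c>0$ independent of $B$,
\[
\Delta_M(f)\ge c\log\frac{n^\delta}{M(\log n)^{m-1}}-C .
\]
\end{enumerate}
\end{thm}

Thus $M\le n^x$ with $x<\delta$ leaves a gap of order $\log n$. In particular, $\delta$ does not depend on the choice of charts or of the sets $S_j$.

\begin{proof}
For (i), take a cell with $|I|=1$ and $\beta=\delta$; it has $\kappa=0$. If $\delta>0$, apply Lemma \ref{lem:tail} with $M=\lceil n^\delta\rceil$. If $\delta=0$, take $M=1$ and the product density proportional to $\xi^{\mr h}$ on the box of Lemma \ref{lem:box}, for which $f/\rho\ge cn^{-\lambda}$. Larger $M$ follow by monotonicity.

For (ii), by \eqref{eq:adm} and \eqref{eq:Z} it is enough to treat $f=e^{-nK}\varphi$. Choose $\tau\in(0,1/2)$ so small that, in every chart, $s_i-\tau q_i>-1$ for all $i$ and $s_i+1-\tau q_i>\lambda r_i$ for all noncritical $i$. For critical $i$, we have $(s_i+1-\tau q_i)/r_i\ge\lambda-\tau(\lambda-\delta)$, and each chart has at most $m$ such indices. Applying \eqref{eq:Z} in each chart, with $\mr s-\tau\mr q$ in place of $\mr s$, gives
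\begin{equation}\label{eq:mom}
E_{\gamma_n}\big(e^{nK}/Q\big)^\tau=\frac1{\m Z_K(n)}\int e^{-(1-\tau)nK}Q^{-\tau}\varphi\le Cn^{\tau(\lambda-\delta)} .
\end{equation}
For any $\rho\in\m F_\MF$, Lemma \ref{lem:marg} gives
\[
\frac{\rho}{\gamma_n}\le C\m Z_K(n)\,\frac{e^{nK}}{Q}\prod_{j=1}^d\frac{\rho_j}{\gamma_{n,j}},
\]
and each $\rho_j/\gamma_{n,j}$ has mean at most one under $\gamma_n$. Put $\epsilon=\tau/(1+d\tau)$, so that $d\epsilon+\epsilon/\tau=1$. By H\"older's inequality and \eqref{eq:mom},
\[
\int\gamma_n^{1-\epsilon}\rho^\epsilon\le C\{\m Z_K(n)\,n^{\lambda-\delta}\}^\epsilon\le C(L^{m-1}n^{-\delta})^\epsilon .
\]
Now \eqref{eq:frac} proves (ii) with $c=\epsilon/(1-\epsilon)$.
\end{proof}

\subsection{Recovering the evidence}

Let $f_n$ be an admissible sequence and $\pi_n=f_n/\int f_n$. By \eqref{eq:charts}, $\pi_n$ is the law of $g(u)$ when $(\sigma,u)$ has density $\pi_n(g(u))b_\sigma(u)u^{\mr s}$. Denote the law of $(\sigma,u)$ by $\mb P_n$. Regard each essential chart as a cell with $|I|=m$, and define on it
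\begin{equation}\label{eq:Mstar}
M_n^\star=n^{\beta(w)}(\log n)^{\kappa}.
\end{equation}
On the other charts, put $M_n^\star=1$. The next lemma shows that $M_n^\star$ is the order of the importance weight under the best product proposal.

\begin{lemma}\label{lem:weight}
(i) For $f_n=e^{-nK}\varphi$, the law of $(\sigma,w,T,v)$ converges in total variation to a law $\mb P$. Under $\mb P$, the chart $\sigma$ is essential, every essential chart has positive probability, and $w$ is uniform given $\sigma$. For every admissible sequence and all events $A_n$, we have $\mb P_n(A_n)\to0$ if and only if $\mb P(A_n)\to0$.

(ii) For every admissible sequence and every sequence $\rho^{(n)}\in\m F_\MF$, both $\pi_n/(M_n^\star\rho^\circ)$ and $M_n^\star\rho^{(n)}/\pi_n$ are bounded in $\mb P_n$-probability.
\end{lemma}

Under $\mb P$, the pair $(\beta,\kappa)$ in \eqref{eq:Mstar} has a law that does not depend on $n$. This law determines the behavior of the gap.

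\begin{thm}\label{thm:limit}
Let $f_n$ be admissible and let $M=M_n$ satisfy $M/\log n\to\infty$.
\begin{enumerate}
\item[(i)] $\Delta_M(f_n)\to0$ if and only if $M_n^\star/M\to0$ in $\mb P$-probability.
\item[(ii)] $\Delta_M(f_n)=O(1)$ if and only if $\liminf_n\mb P(M_n^\star\le RM)>0$ for some $R$.
\item[(iii)] If $f_n=e^{-nK}\varphi$ and $|\log(M_n^\star/M)|\to\infty$ in $\mb P$-probability, then
\[
\exp\{\ELBO_M(f_n)\}=\m Z_K(n)\,\big\{\mb P(M_n^\star\le M)+o(1)\big\}.
\]
\end{enumerate}
The proposal $\rho^\circ$ attains the lower bounds in all three parts. The ``only if'' statement in (i) needs only $M\to\infty$.
\end{thm}

In particular, if $x>0$ is not an atom of $\beta$, then
\begin{equation}\label{eq:profile}
\Delta_{\lceil n^x\rceil}(e^{-nK}\varphi)\longrightarrow-\log\mb P(\beta\le x)\in[0,\infty].
\end{equation}
There is also a dichotomy. If $\beta=0$ almost surely, then $M/(\log n)^{d-m+1}\to\infty$ makes the gap vanish. Otherwise, a vanishing gap requires a positive power of $n$.

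\begin{proof}
Write $X=\widehat{\m Z}/\int f_n$. This is the average of $M$ independent copies of $\omega=\pi_n/\rho$, where we set $\omega=\infty$ on $\{\rho=0\}$. We first show that for every sequence $R_n\to\infty$,
\begin{equation}\label{eq:sand}
\mb P_n(M_n^\star\le M/R_n^2)-o(1)\le e^{-\Delta_M(f_n)}\le\mb P_n(M_n^\star\le R_n^2M)+o(1).
\end{equation}

\noindent{\bf Upper bound.} Take any sequence of product proposals. Write $X=X'+X''$, where $X'$ collects the terms with $\omega\le R_nM$. Then $EX'=\pi_n(\omega\le R_nM)$, $EX''\le1$ and $P(X''>0)\le1/R_n$. The Jensen and Cauchy--Schwarz inequalities give
\[
\exp\big(\tfrac12E\log X\big)\le E\sqrt{X'}+E\sqrt{X''}\le\pi_n(\omega\le R_nM)^{1/2}+R_n^{-1/2}.
\]
By Lemma \ref{lem:weight}(ii), $\mb P_n(M_n^\star>R_n\omega)\to0$. This proves the upper bound in \eqref{eq:sand}.

\medskip
\noindent{\bf Lower bound.} Take $\rho=\rho^\circ$. By passing to subsequences, we may assume that $\mb P_n(M_n^\star\le M/R_n^2)\to p>0$. The part of $X$ made up of terms with $\omega\le M/R_n$ has variance at most $1/R_n$. By Lemma \ref{lem:weight}(ii), its mean is at least $p-o(1)$. Hence $P(X<p')\to0$ for every $p'\in(0,p)$.

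By Lemma \ref{lem:weight}(i), $\liminf\mb P(M_n^\star\le M)>0$. Along a further subsequence, some essential chart therefore satisfies the hypothesis of Lemma \ref{lem:tail}, so $\log^-X$ has bounded second moment. Thus
\[
E\log X\ge\log p'-E\{\ind(X<p')\log^-X\}=\log p'-o(1).
\]
Letting $p'\uparrow p$ completes the proof of \eqref{eq:sand}.

\medskip
\noindent{\bf Conclusion.} Part (iii) and the ``if'' statement in (i) follow from \eqref{eq:sand} and Lemma \ref{lem:weight}(i), on letting $R_n$ grow slowly enough. The ``if'' statement in (ii) follows from Lemma \ref{lem:tail}, since there are finitely many charts. If the condition in (ii) fails, then $\mb P(M_n^\star\le R_n^2M)\to0$ along a subsequence for some $R_n\to\infty$. By Lemma \ref{lem:weight}(i) and \eqref{eq:sand}, the gap diverges along that subsequence.

Finally, suppose that $M\to\infty$ and $\Delta_M(f_n)\to0$. Choose product proposals with $E\log X\to0$. Since $EX\le1$, the nonnegative variable $X-1-\log X$ has mean tending to zero. Hence $X\to1$ in probability, and $E|X-1|\le2E(1-X)^+\to0$. Fix $\epsilon>0$ and let $A=\{\omega>\epsilon M\}$, so that $\rho(A)\le1/(\epsilon M)$. Then
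\[
E\{(1-X)\ind(\text{no draw lies in }A)\}=\{\pi_n(A)-\rho(A)\}\{1-\rho(A)\}^{M-1}.
\]
The left side tends to zero, $\rho(A)\to0$, and the last factor is bounded away from zero. So $\pi_n(A)\to0$, that is, $\omega/M\to0$ in $\mb P_n$-probability. Lemma \ref{lem:weight} now gives $M_n^\star/M\to0$ in $\mb P$-probability.
\end{proof}

\subsection{The stochastic evidence $\m Z(n)$}\label{ssec:stoch}

\noindent{\bf Assumption A.} There are random variables $W_n=O_P(1)$ such that $|K_n-K|\le W_n\sqrt{K/n}$ on $\Omega$.

\medskip
For normal forms, this is the bound on the standardized empirical process that \citet{bpp2020} use to expand $\m Z(n)$. See \citet[Chapter 6]{watanabe2009} for sufficient conditions in general.

\begin{corollary}
Under Assumption A, Theorems \ref{thm:normal} and \ref{thm:rlct} hold for $f=e^{-nK_n}\varphi$, with $C$ replaced by an $O_P(1)$ variable that does not depend on $M$. Parts (i) and (ii) of Theorem \ref{thm:limit} hold with $\Delta_M(f)=o_P(1)$ and $\Delta_M(f)=O_P(1)$, respectively.
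\end{corollary}

\begin{proof}
We have $|nK_n-nK|\le nK/2+W_n^2/2$. On the event $\{W_n\le R\}$, the function $f$ is therefore admissible with $B=\max\{2,e^{R^2/2}\}$. This proves the first claim.

The ``if'' statements of Theorem \ref{thm:limit} hold for every admissible sequence, hence uniformly over admissible functions for each $B$. They therefore hold in probability. Conversely, suppose the gap is $o_P(1)$ or $O_P(1)$. For $R$ large, we can select for each large $n$ an outcome with $W_n\le R$ so that the gaps at these outcomes are $o(1)$ or $O(1)$. Theorem \ref{thm:limit} applies to the resulting deterministic sequence.
\end{proof}

\subsection{Examples}

The exponents can often be found without constructing the charts. By \eqref{eq:cell} and Lemma \ref{lem:weight}(i), under $\gamma_n$ the variables $-L^{-1}\log D_j$ and $\lambda+L^{-1}\log Q$ converge in law to $l_j$ and $\beta$. Coordinate $j$ slides in every essential chart if its limit has no atoms, and in none if its limit is constant. The limit is zero if the densities $\gamma_{n,j}$ are uniformly integrable. Moreover, $0\le\delta\le\operatorname{ess\,inf}\beta$, and the second inequality is an equality if $m=1$. In the last three examples, the prior is uniform on $[-1,1]^d$, an affine copy of $\Omega$, and $\xi^\star=0$.

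\medskip
\noindent{\bf Normal form.} In the coordinates of \S\,\ref{sec:normal}, $(y_1,\ldots,y_m)/L$ converges to the uniform law on the simplex, by the calculation in the proof of Lemma \ref{lem:weight}(i). The other marginals are uniformly integrable by \eqref{eq:env}. Thus $\beta=\delta=0$, and Theorem \ref{thm:rlct}(i) reduces to the theorem of \citet{bpp2020}. If $m\ge2$, then $\nu=m$ and $\kappa=1$, so
\[
\Delta_M(f_n)\to0\quad\Longleftrightarrow\quad M/\log n\to\infty .
\]
For the forward implication, here and below, apply Theorem \ref{thm:limit}(i) to $\max\{M,\lceil L\rceil\}$.

\medskip
\noindent{\bf Rank-one regression.} The model $y=\mathbf a\mathbf b^\top x+\text{noise}$, with $\mathbf a,\mathbf b\in\mb R^p$ and standard normal covariates and noise, has $K=\|\mathbf a\|^2\|\mathbf b\|^2/2$. This is a normal form in the two radii, with $\lambda=p/2$ and $m=2$. Every coordinate of $\mathbf a$ has $l_j=U/2$ and every coordinate of $\mathbf b$ has $l_j=(1-U)/2$, where $U$ is uniform on $(0,1)$. Hence $\beta=0$ and $\kappa=2p-1$. One draw recovers the RLCT, and the gap vanishes exactly when $M/(\log n)^{2p-1}\to\infty$.

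\medskip
\noindent{\bf A linear network with $p\ge2$ hidden units.} With scalar input and output, $K=(\mathbf a^\top\mathbf b)^2/2$. Under the prior, each $a_ib_i$ has the square integrable density $-\frac12\log|t|$ on $[-1,1]$. So $\mathbf a^\top\mathbf b$ has a continuous density that is positive at zero, which gives $\lambda=1/2$ and $m=1$. By the Cauchy--Schwarz inequality, its conditional density given $a_1=t$ is at most $C|t|^{-1/2}$. The posterior marginals therefore satisfy $\gamma_{n,j}(t)\le C|t|^{-1/2}$, so $\beta=\delta=1/2$ and $\kappa=0$. The gap is bounded exactly when $\liminf M/\sqrt n>0$, and it vanishes exactly when $M/\sqrt n\to\infty$.

\medskip
\noindent{\bf A rotated normal form.} Let $K=(\xi_1+\xi_2)^2(\xi_1-\xi_2)^2$, so that $\lambda=1/2$ and $m=2$. The pair $-L^{-1}\log|\xi_1\pm\xi_2|$ converges in law to $(U/2,(1-U)/2)$. Hence $l_1=l_2=\min\{U,1-U\}/2$, and $\beta=|U-1/2|$ is uniform on $(0,1/2)$. One draw again recovers the RLCT, but \eqref{eq:profile} gives
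\[
\ELBO_{\lceil n^x\rceil}(e^{-nK}\varphi)=\log\m Z_K(n)+\log(2x)+o(1),\qquad0<x\le1/2 .
\]
A rotation thus raises the number of draws needed for a vanishing gap from about $\log n$ to $n^{1/2-o(1)}$. The cutoff that \citet{chatterjee2018} find for concentrated log weights is absent here.

\medskip
Some questions remain open. For general $K$, we have not identified the coefficient of $\log n$ when $M=n^x$ with $x<\delta$, and the sufficient conditions of Theorem \ref{thm:limit} do not cover $M=O(\log n)$. Our results also concern the optimal value of the bound, and say nothing about whether a given algorithm reaches it.

\appendix

\section{Remaining proofs from Section 3}\label{app}

\subsection{Proof of Lemma \ref{lem:marg}}

Fix $j$. Let $g$ resolve $K$ and all $\xi_i$, $1-\xi_i$, and cover $g^{-1}(\Omega)$ by cubes as in \S\,\ref{sec:general}. In each closed cube, restrict $\xi_j\circ g$ to every coordinate subspace, counting the origin as a critical point. Let $S_j$ consist of $0$, $1$ and the critical values in $[0,1]$ of these restrictions.

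This set is finite. Indeed, near any point $u_0$, an analytic function $F$ satisfies $|F-F(u_0)|^\theta\le C\|\nabla F\|$ for some $\theta>0$ \citep{lojasiewicz1965}. It is therefore locally constant on its critical set, and has finitely many critical values on a compact set.

Let $\tilde g$ be a second resolution, which also monomializes $\xi_j-c$ for all $c\in S_j$. We use two kinds of neighborhoods.

\emph{First kind.} At a point of $\tilde g^{-1}(\Omega)$ where $\xi_j=c\in S_j$, take centered coordinates as in Theorem \ref{thm:hir}. Then $\xi_j-c=u^{\mr a}U(u)$ with $U$ a unit and $a_i\ge1$ for some $i$. On a small cube, $|u_i\partial_iU/U|\le1/2$. Put $t=\log|u_i|$ and $Y=\log|\xi_j-c|$. Then $\partial Y/\partial t\ge1/2$ on each half-segment $\{u_i>0\}$ or $\{u_i<0\}$ parallel to the $i$th axis.

\emph{Second kind.} At a point of $g^{-1}(\Omega)$ where $\xi_j\notin S_j$, use the coordinates of a cube containing it. By the definition of $S_j$, there is an $i$ with $u_i\ne0$ and $\partial_i(\xi_j\circ g)\ne0$ at that point. Take a small box on which both stay bounded away from zero, and put $t=u_i$ and $Y=\xi_j$.

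In both cases, almost every $t$-segment lies in one open orthant, so it is mapped into $\Omega$ or into its complement. Discard the latter segments. Let $\tilde\varphi$ be the density of the pulled-back prior with respect to $t$ and the remaining coordinates. By the monomial form, each point of a segment lies in a subinterval of fixed $t$-length on which $K$ and $\tilde\varphi$ vary by a bounded factor. The image of $e^{-nK}\tilde\varphi\,dt$ under the monotone map $Y$ thus has density at most
\[
C\sup_te^{-nK}\tilde\varphi\le C\int e^{-nK/C}\tilde\varphi\,dt .
\]
Integrate over the remaining coordinates. Under $\gamma_n$, the neighborhood contributes at most $C\m Z_K(n/C)/\m Z_K(n)\le C$ to the density of $Y$. It therefore contributes at most $C/\mr{dist}(x,S_j)$ to $\gamma_{n,j}(x)$.

By properness, finitely many neighborhoods of the first kind cover $\tilde g^{-1}(\Omega\cap\{\mr{dist}(\xi_j,S_j)<\epsilon\})$ for some $\epsilon>0$. Finitely many of the second kind cover $g^{-1}(\Omega\cap\{\mr{dist}(\xi_j,S_j)\ge\epsilon\})$. Summing their contributions proves the lemma. \qed

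\subsection{Proof of Lemma \ref{lem:box}}

Let $V=[1/4,1/2]^{d-|I|}$. For $w$ in the open simplex, let $H_n$ be the image under $g$ of
\[
\{u:\ n^{-w_i}/2\le u_i^{r_i}\le n^{-w_i}\ (i\in I),\ v\in V\}.
\]
Its prior mass is $\asymp n^{-\lambda}$, because the indices in $I$ are critical. On $H_n$, we have $K\le C/n$ and $D_j\asymp n^{-l_j}$, and $H_n\subset\m B_n(w,R)$ for $R$ large. Also $\varphi\asymp Q/\prod_jD_j\asymp n^{-\lambda+\beta+\sum_jl_j}$ there. Hence the Lebesgue measures satisfy
\begin{equation}\label{eq:vol}
|H_n|\asymp n^{-\beta(w)-\sum_jl_j(w)}\asymp n^{-\beta(w)}|\m B_n(w,R)|.
\end{equation}
This proves $\beta\ge0$ and the claim about prior mass.

Suppose $\beta\equiv0$. We use weighted initial forms, as in the theory of Newton polyhedra \citep{varchenko1976}. Expand
\[
K(\xi)=\sum_{\alpha\in\m A}K_\alpha(\xi_{J^c})\,(\xi_J-c_J)^\alpha,
\]
where $\m A\subset\mb N^J$ indexes the coefficients that are not identically zero. By compactness and Cauchy's estimates, $|K_\alpha|\le C^{1+|\alpha|}$ on $[0,1]^{J^c}$.

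Fix $w$. Since $l_j(w)>0$ for $j\in J$, the minimum $\vartheta$ of $\sum_{j\in J}\alpha_jl_j(w)$ over $\m A$ is attained, and by only finitely many $\alpha$. Substitute $\xi_j=c_j+n^{-l_j}x_j$ for $j\in J$. Then $n^\vartheta K$ converges uniformly on $[-R,R]^J\times[0,1]^{J^c}$ to a nonzero analytic function $K_0$. If $\vartheta<1$, the rescaled set $H_n$ lies in $\{|K_0|\le o(1)\}$. Its measure then tends to zero, which contradicts \eqref{eq:vol}. So $\sum_j\alpha_jl_j(w)\ge1$ for all $\alpha\in\m A$ and all $w$.

By Dickson's lemma, the set $\m A_0$ of coordinatewise minimal elements of $\m A$ is finite. Group each term of the series with an element of $\m A_0$ below it. This gives $K\le C\sum_{\alpha\in\m A_0}|(\xi_J-c_J)^\alpha|$ for $\xi_J$ near $c_J$. For $w$ in a compact set and $n$ large, the bound applies throughout $\m B_n(w,R)$ and is at most $C/n$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

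Put $z=n^{-\lambda}L^{|I|-1}$ and $N(x)=\int_\Omega\min\{M\rho^\circ,\,e^xf/z\}\,d\xi$. Markov's inequality, independence and the bound $1-e^{-t}\ge\min\{t,1\}/2$ give
\begin{equation}\label{eq:lap}
P(\widehat{\m Z}\le ze^{-x})\le e\,E\exp(-e^x\widehat{\m Z}/z)\le e\Big(1-\frac{N(x)}{2M}\Big)^M\le e^{1-N(x)/2}.
\end{equation}
We claim that there are constants $\eta,x_0>0$ such that
\begin{equation}\label{eq:N}
N(x)\ge c\min\{x,L\}^\eta\qquad(x\ge x_0).
\end{equation}

Choose a compact subset $\m W$ of the open simplex whose complement has measure less than $p/2$. Then $\m W_n=\{w\in\m W:n^{\beta(w)}L^\kappa\le RM\}$ has measure at least $p/2$. For $0\le k\le\log L$, let $G_k\subset\Omega$ be the image of $\m W_n\times[-k-1,-k]\times V$. Let $\mu(d\xi)=d\xi/\prod_jD_j$, which is comparable to $\varphi\,d\xi/Q$. On $G_k$, \eqref{eq:cell} and \eqref{eq:proplow} give
\begin{equation}\label{eq:slice}
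\begin{aligned}
d\mu&\asymp L^{|I|-1}n^{-\beta(w)}e^{k\beta(w)}\,dw\,dT\,dv,\\
M\rho^\circ\,d\xi&\ge c\,Mn^{-\beta(w)}L^{-\kappa}\,(1+k)^{-2d}e^{k\beta(w)}\,dw\,dT\,dv,\\
z^{-1}f\,d\xi&\ge c\exp(-C_1e^k)\,dw\,dT\,dv .
\end{aligned}
\end{equation}

\noindent{\bf Case 1: $\beta\not\equiv0$.} Being affine and nonnegative, $\beta$ is at least $2\eta$ on $\m W$ for some $\eta\in(0,1]$. For $x\ge C_1+1$, choose $k$ with $e^k=\min\{x,L\}/(C_1+1)$. Then $e^x\exp(-C_1e^k)\ge\exp(e^k)\ge e^{\eta k}$. Integrating over $G_k$ gives $N(x)\ge ce^{\eta k}$, which is \eqref{eq:N}.

\medskip
\noindent{\bf Case 2: $\beta\equiv0$ and no coordinate slides.} Here $\kappa\le0$. Integrating over $G_0$ gives $N(x)\ge c\min\{M,e^x\}$, which implies \eqref{eq:N} with $\eta=1$.

\medskip
\noindent{\bf Case 3: $\beta\equiv0$ and some coordinate $j$ slides.} For integers $0\le t\le L$, let $G^{(t)}$ be the image of $G_0$ under the map $\xi_j\mapsto c_j+e^{-t}(\xi_j-c_j)$. For large $n$, we have $D_j=|\xi_j-c_j|$ on all these sets. The map therefore preserves $\mu$, and
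\[
\mu(G^{(t)})\asymp L^{|I|-1},\qquad Q\asymp n^{-\lambda}e^{-at}\ \text{ on }G^{(t)},\qquad a=1+h_j\ind(c_j=0).
\]
The second relation shows that each point lies in a bounded number of the sets $G^{(t)}$.

For $R'$ large, every point of $G^{(t)}$ lies in $\m B_n(w,R')$ for some $w\in\m W$. Lemma \ref{lem:box} then gives $nK\le C$, so $z^{-1}f\,d\xi\ge ce^{-at}L^{1-|I|}d\mu$ on $G^{(t)}$. Also $-\log D_j\le(\lambda+1)L+C\le\Lambda L$ there, and the other coordinates are unchanged. Hence $M\rho^\circ d\xi\ge cML^{-\nu}d\mu\ge cL^{1-|I|}d\mu$. The integrand defining $N(x)$ thus has integral at least $c$ over each $G^{(t)}$ with $t\le\min\{x/a,L\}$. Summing over $t$ proves \eqref{eq:N} with $\eta=1$.

\medskip
For the far tail, the term with $\theta_i=1$ in \eqref{eq:prop} acts as a defensive component in the sense of \citet{hesterberg1995}. The set $\{\xi\in\Omega:1/n\le|\xi_j-\xi_j^\star|\le2/n\text{ for all }j\}$ has volume at least $n^{-d}$. On it, $\rho^\circ\ge cn^d$, $nK\le C$ and $f/z\ge cn^{-|\mr h|}$. Hence $N(x)\ge c\min\{M,n\}$ for $x\ge x_1=(d+|\mr h|+1)L$.

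Finally, $\xi_j\ge D_j\ge n^{-\Lambda}$ on the support of $\rho^\circ$, so $\widehat{\m Z}/z\ge e^{-Cn}$ almost surely. Since $x_1\asymp L$, \eqref{eq:lap} and \eqref{eq:N} yield
\[
E\{\log^-(\widehat{\m Z}/z)\}^2\le x_0^2+\int_{x_0}^{x_1}2x\,e^{1-cx^\eta}dx+Cn^2e^{-c\min\{M,n\}}.
\]
This is bounded because $M/L\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:weight}}

{\bf Part (i).} Let $f_n=e^{-nK}\varphi$. By \eqref{eq:Z}, applied chart by chart, the nonessential charts have probability tending to zero. In an essential chart, write $\mr r',\mr s'$ for the entries of $\mr r,\mr s$ outside $I$. The density of $(w,T,v)$, multiplied by $(m-1)!\,\m Z_K(n)n^\lambda L^{1-m}$, equals
\[
\ind(T>-L)\Big(1+\frac TL\Big)^{m-1}\frac{b_\sigma(u)}{\prod_{i\in I}r_i}\;v^{\mr s'}\exp\big\{-\lambda T-e^{-T}v^{\mr r'}U_\sigma(u)\big\}.
\]
For fixed $(w,T,v)$, we have $u\to(0,v)$. The expression therefore converges to a positive limit that does not depend on $w$. It is dominated by
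\[
C(1+|T|)^{m-1}v^{\mr s'}\exp(-\lambda T-ce^{-T}v^{\mr r'}).
\]
The integral of this bound over $T$ is at most $Cv^{\mr s'-\lambda\mr r'}(1+|\log v^{\mr r'}|)^{m-1}$. That is integrable in $v$, because $s_i+1>\lambda r_i$ for $i\notin I$. Dominated convergence gives convergence in total variation.

For any admissible sequence, $E_{\pi_n}e^{nK/(2B)}\le B^2\m Z_K(n/(2B))/\m Z_K(Bn)\le C$. So $nK$ is bounded in probability under both $\pi_n$ and $\gamma_n$. On each set $\{nK\le R\}$, the ratio $\pi_n/\gamma_n$ is bounded above and below. The two sequences, and their lifts to the charts, are therefore mutually contiguous. This proves (i).

\medskip
\noindent{\bf Part (ii).} By the last paragraph, we may take $\pi_n=\gamma_n$. By (i), it is enough to work on the event $A$ that $\sigma$ is a given essential chart and $(w,T,v)$ lies in a fixed compact convex subset of its domain. On $A$, \eqref{eq:cell} gives
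\begin{equation}\label{eq:gam}
\gamma_n\prod_jD_j\asymp Q/\m Z_K(n)\asymp n^{\beta(w)}L^{1-m}=M_n^\star L^{-\nu}.
\end{equation}
Together with \eqref{eq:proplow}, this proves the first assertion.

Let $\gamma_j'$ be the density of the measure $\mb P_n(\xi_j\in\cdot\,,\,A)$. By Lemma \ref{lem:marg}, $\gamma_j'\le C/D_j$. We improve this bound when $j$ slides. For a unit $U_j$, we can write
\[
Y=-\log|\xi_j-c_j|=(L+T)\,l_j(w)-\sum_{i\notin I}a_{ji}\log u_i-\log|U_j(u)|.
\]
Choose a direction $\mr e$ tangent to the simplex with $\partial_{\mr e}l_j=1$. On $A$, we have $\partial_{\mr e}u_i=O(Lu_i)\to0$ uniformly for $i\in I$. Hence $\partial_{\mr e}Y\ge L/2$ for large $n$. The density of $(w,T,v)$ on $A$ is bounded uniformly in $n$. Integrating along lines parallel to $\mr e$ shows that $Y$ has density at most $C/L$ on $A$, and so $\gamma_j'\le C/(LD_j)$.

For any density $\rho_j$, the variable $\ind(A)\rho_j(\xi_j)/\gamma_j'(\xi_j)$ has mean at most one. By Markov's inequality, $\rho^{(n)}\prod_jD_j\le CR^dL^{-\nu}$ on $A$, outside an event of probability at most $d/R$. Comparison with \eqref{eq:gam} proves the second assertion. \qed

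\begin{thebibliography}{99}

\bibitem[Bhattacharya et~al.(2020)]{bpp2020}
A.~Bhattacharya, D.~Pati and S.~Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

\bibitem[Bierstone and Milman(1997)]{bierstone1997}
E.~Bierstone and P.~D. Milman. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. \emph{Inventiones Mathematicae}, 128:207--302, 1997.

\bibitem[Burda et~al.(2016)]{burda2016}
Y.~Burda, R.~Grosse and R.~Salakhutdinov. Importance weighted autoencoders. In \emph{International Conference on Learning Representations}, 2016.

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018}
S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135, 2018.

\bibitem[Daudel et~al.(2023)]{daudel2023}
K.~Daudel, J.~Benton, Y.~Shi and A.~Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. \emph{Journal of Machine Learning Research}, 24, 2023.

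\bibitem[Domke and Sheldon(2018)]{domke2018}
J.~Domke and D.~Sheldon. Importance weighting and variational inference. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Hesterberg(1995)]{hesterberg1995}
T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37:185--194, 1995.

\bibitem[Hironaka(1964)]{hironaka1964}
H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. \emph{Annals of Mathematics}, 79:109--326, 1964.

\bibitem[Li and Turner(2016)]{li2016}
Y.~Li and R.~E. Turner. R\'enyi divergence variational inference. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[{\L}ojasiewicz(1965)]{lojasiewicz1965}
S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.

\bibitem[Plummer et~al.(2025)]{plummer2025}
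S.~Plummer, A.~Bhattacharya, D.~Pati and Y.~Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. In \emph{Conference on Parsimony and Learning}, PMLR 280:652--674, 2025.

\bibitem[Varchenko(1976)]{varchenko1976}
A.~N. Varchenko. Newton polyhedra and estimation of oscillating integrals. \emph{Functional Analysis and Its Applications}, 10:175--196, 1976.

\bibitem[Watanabe(2009)]{watanabe2009}
S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Wei and Lau(2023)]{wei2023}
S.~Wei and E.~Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

\end{thebibliography}

\end{document}
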